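# Separating Contagion in an Observed Network from Spillovers in Unobserved Networks: Sharp Thresholds and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Standard estimators confound spillovers through an observed network with spillovers through unobserved networks that share some of its ties. We show that one experiment can remove this bias when the effect of the observed network saturates, as in standard models of contagion, and we determine when. Outcomes are bounded, effects may be arbitrarily heterogeneous, and any number of unobserved directed networks may act in any way.

Let $\rho$ bound the share of each subject's observed ties that are also unobserved ties. Suppose that observed degrees grow faster than $\log N$ and that all degrees are $N^{o(1)}$. Under simple contagion, the part of the effect still missing after $k$ random neighbors are treated is $O((1-\beta)^k)$. The network-specific effect of full exposure relative to none is then estimable at a polynomial rate if and only if $\beta>2\rho$. We find the exact minimax exponent over all designs and estimators. When any one treated neighbor suffices, the rate is $N^{-(1-2\rho)/(2-2\rho)+o(1)}$.

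Under complex contagion, a subject responds once a known fraction of her active ties is treated. The active ties are unknown and form a share of at least $\beta$. A Bernoulli design then gives a polynomial rate if $\beta>\rho$, and no procedure is consistent if $\beta<\rho$. For bounded degrees and known thresholds, we give an unbiased, root-$N$ estimator under a sharp overlap condition.

## 1 Introduction

Researchers often want to know which network carries a spillover. A mobilization message may spread on Facebook or in face-to-face conversation (Bond et al., 2012). Advice about insurance may pass between friends or between relatives (Cai et al., 2015). Egami (2021) formalized this question with the *average network-specific spillover effect* (ANSE), which changes exposure in one network while holding exposure in the others fixed.

Usually only one network is measured. Egami showed that the standard weighting estimator is then biased despite randomization, because treating an online friend sometimes also treats an offline friend. He proposed sensitivity analyses in which the researcher specifies the overlap between the networks and the strength of the unobserved spillover. This leaves a basic question open. Is the bias a defect of one estimator, or a limit on what any experiment can reveal?

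In this article, we answer this question for networks that act through contagion, so that their effect levels off as more neighbors are treated. The answer does not involve the strength of the unobserved spillovers. It depends on two numbers: the overlap $\rho$, and a transmission parameter $\beta$ that describes the observed network.

Section 2 sets up a design-based model with bounded outcomes and unrestricted unobserved spillovers. Section 3 treats Bernoulli experiments in which the observed effect is constant beyond a known threshold. We derive an exact bias formula for a family of estimators that begins with the standard one. With bounded degrees, the last member of the family is unbiased and root-$N$ consistent under the support condition that Egami uses to define the ANSE.

Section 4 contains the main results. They concern observed degrees that grow faster than $\log N$, with all degrees $N^{o(1)}$, and they do not require knowing which ties transmit. Under simple contagion, the effect of full exposure is estimable at a polynomial rate exactly when $\beta>2\rho$. We identify the minimax exponent as a harmonic measure and give a design that attains it. When $\beta<2\rho$, no design admits a uniformly consistent estimator. Under complex contagion with a known fractional threshold, the boundary is $\beta=\rho$. Section 5 works through an example.

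Our work belongs to the literature on exposure mappings and their misspecification (Hudgens and Halloran, 2008; Aronow and Samii, 2017; Sävje, 2024). Weinstein and Nevo (2023) obtain unbiased estimates when one of several measured networks is correct. Schröder et al. (2026) bound effects under a misspecified mapping on a known network. Park and Yang (2026) separate a network channel from a global market channel. Recent minimax theory takes the interference structure as known (Kandiros et al., 2026; Karwa and Airoldi, 2026). We are not aware of an earlier result that consistently separates heterogeneous effects of an observed network from those of unrestricted, overlapping, unobserved networks in one experiment.

Several of our tools come from other problems. Cortez et al. (2022) use polynomial extrapolation to estimate total effects without a network. Theorem 1 shares a principle with Sun et al. (2023): an interaction of sufficiently high order must involve a valid instrument. Our design isolates neighborhoods in the spirit of Kandiros et al. (2024). The analysis of a linear program by complex analysis follows work on population recovery (Moitra and Saks, 2013; De et al., 2017; Polyanskiy et al., 2017). For $\beta=1$, our extremal problem has the same geometry as the lossy recovery problem of Polyanskiy et al. The result on complex contagion rests on a quantitative form of the uncertainty principle of Hardy (1933).

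## 2 Spillover Effects in Observed and Unobserved Networks

As a running example, consider a message that can spread through an observed online network and through unobserved offline networks.

### 2.1 The Setup

There are $N$ units with binary treatments $T_1,\dots,T_N$. Unit $i$ has a nonempty set $\mathcal N_i$ of neighbors in the observed network $\mathcal G$. Her neighbors in all unobserved networks together form the set $\mathcal H_i$. Neither set contains $i$, and ties may be directed. Write
$$n_i=|\mathcal N_i|,\qquad m_i=|\mathcal N_i\cap\mathcal H_i|,\qquad n_*=\min_i n_i .$$
The treatments of the two sets of neighbors are $\mathbf G_i=(T_l)_{l\in\mathcal N_i}$ and $\mathbf U_i=(T_l)_{l\in\mathcal H_i}$. We use $|\mathbf g|$ for the number of ones in $\mathbf g$.

**Assumption 1 (Interference with Multiple Networks).** The observed outcome is $Y_i=Y_i(T_i,\mathbf G_i,\mathbf U_i)$, where $Y_i(d,\mathbf g,\mathbf u)\in[0,1]$ is a fixed function. In $\mathcal G$, and in the union of the unobserved networks, each unit has at most $\Delta$ neighbors and is a neighbor of at most $\Delta$ units.

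The arguments $\mathbf g$ and $\mathbf u$ represent the treatments as conveyed by each channel. The channels may interact, the functions may differ arbitrarily across units, and outcomes may be binary. We do not assume stratified interference, under which only treated proportions matter. We study untreated units and abbreviate $Y_i(0,\mathbf g,\mathbf u)$ to $Y_i(\mathbf g,\mathbf u)$.

**Assumption 2 (Overlap).** For some $\rho\in(0,1)$, $m_i\le\rho n_i$ for all $i$.

Thus $\rho$ bounds the share of online friends who are also offline contacts. Egami's overlap parameter divides by the unobserved degree instead.

We call the sets $\mathcal H_i$ together with the outcome functions a *population*. The researcher knows $\mathcal G$ and the constants in the assumptions. She observes her own randomization and one outcome per unit.

### 2.2 Causal Quantities of Interest

Following Egami (2021), we average over the distribution of unobserved exposure that the design produces at the lower level of observed exposure.

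**Definition 1 (ANSE of Full Exposure).**
$$\tau=\frac1N\sum_{i=1}^N \mathbb E\big[\,Y_i(\mathbf 1,\mathbf U_i)-Y_i(\mathbf 0,\mathbf U_i)\mid T_i=0,\ \mathbf G_i=\mathbf 0\,\big].$$

In the running example, $\tau$ is the effect of receiving the message online while offline exposure stays fixed. We consider only designs that give the conditioning events positive probability. As in Egami's definition, the estimand may depend on the design through neighbors outside $\mathcal N_i$. It does not depend on the design in any population used for our lower bounds.

We also use two variants. For thresholds $1\le r_i\le n_i$, let
$$\tau_r=\frac1N\sum_{i=1}^N \mathbb E\big[\,Y_i(\mathbf 1,\mathbf U_i)-Y_i(\mathbf G_i,\mathbf U_i)\mid T_i=0,\ |\mathbf G_i|=r_i-1\,\big].$$
This equals $\tau$ when every $r_i=1$. For complex contagion, let $\tau_c$ be defined as $\tau$ but conditional on $T_i=0$ alone.

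## 3 Exact Bias Formula for Known Thresholds

We begin with the case in which the point of saturation is known.

**Assumption 3 (Known Threshold).** $Y_i(\mathbf g,\mathbf u)=Y_i(\mathbf 1,\mathbf u)$ whenever $|\mathbf g|\ge r_i$.

The case $r_i=1$ is the familiar exposure "at least one treated neighbor" (Aronow and Samii, 2017). Beyond the threshold, any further change in mean outcomes must come from unobserved networks. We can therefore extrapolate their contribution back across the threshold.

Suppose treatments are independent Bernoulli$(p)$ with $0<p<1$. For orders $1\le j_i\le n_i-r_i+1$, define
$$\hat\tau_r=\frac1N\sum_{i=1}^N\sum_{l=0}^{j_i}(-1)^{l+1}\binom{j_i}{l}\frac{\mathbf 1\{T_i=0,\ |\mathbf G_i|=r_i-1+l\}}{\Pr(T_i=0,\ |\mathbf G_i|=r_i-1+l)}\,Y_i .$$
Taking $j_i=1$ gives the standard inverse probability weighting estimator.

Let $f_i(c)$ be the mean of $Y_i(\mathbf 1,\mathbf U_i)$ given that $c$ members of $\mathcal N_i\cap\mathcal H_i$ are treated, and write $\nabla f(c)=f(c+1)-f(c)$. Remove $j_i$ shared neighbors from $\mathcal N_i$, and let $C_i$ count the shared neighbors in a random $(r_i-1)$-subset of the remainder.

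**Theorem 1 (Bias and Its Removal).** Suppose Assumptions 1 and 3 hold.

(a) Under the Bernoulli design,
$$\mathbb E[\hat\tau_r]-\tau_r=\frac1N\sum_{i:\,m_i\ge j_i}(-1)^{j_i+1}\,\frac{\binom{m_i}{j_i}}{\binom{n_i}{j_i}}\ \mathbb E\big[\nabla^{j_i}f_i(C_i)\big].$$

(b) If $m_i\le n_i-r_i$ for all $i$, the choice $j_i=n_i-r_i+1$ is unbiased under that design. For fixed $\Delta$, its variance is $O(1/N)$.

(c) Suppose $\Delta$ is fixed and $m_i=n_i-r_i+1$ is allowed for every $i$. Then no design admits a uniformly consistent estimator of $\tau_r$.

Appendix A.1 contains the proof. The theorem has two implications. First, for $j_i=1$ the bias is an overlap times an unobserved spillover, as in Egami's formula. For order $j$ it involves only $j$-way interactions among shared neighbors, and it is at most $(2\rho)^j/2$ under Assumption 2. If each $f_i$ is linear, order two is already unbiased.

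Second, the condition in (b) is Egami's support condition $g^H\le 1-m_i/n_i$ at $g^H=r_i/n_i$. For $r_i=1$, it asks only that everyone have one online friend who is not an offline contact. We need not know who that friend is.

## 4 Contagion through Unknown Ties

The weights in Section 3 grow exponentially with the order, and the threshold has to be known. We now turn to large neighborhoods in which we do not know which ties transmit.

### 4.1 Design and Estimation under Simple Contagion

Let $s_i(k)$ be the average of
$$\max_{\mathbf u}\,|Y_i(\mathbf g,\mathbf u)-Y_i(\mathbf 1,\mathbf u)|$$
over all $\mathbf g$ with $|\mathbf g|=\min(k,n_i)$. It measures how much of the observed network's effect is still missing after $k$ random neighbors are treated.

**Assumption 4 (Simple Contagion).** For some $L\ge1$ and $\beta\in[0,1]$, and with $\sigma=1-\beta$ and $0^0=1$,
$$\frac1N\sum_{i=1}^N s_i(k)\le L\sigma^k\qquad\text{for all }k\ge0 .$$

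The leading example is the one-step live-tie form of the independent cascade model (Kempe et al., 2003). An unknown share, at least $\beta$, of each unit's observed ties is live. Her outcome depends on $\mathbf g$ only through whether some live neighbor is treated. Assumption 4 then holds with $L=1$.

The assumption also covers unknown unit-specific thresholds with geometric tails. The value $\beta=1$ gives the exposure "at least one treated neighbor," and $\beta=0$ imposes no restriction.

**The nomination design.** Fix $J\ge1$ and put $q=1/\{2\Delta(\Delta+1)\}$. Each unit independently draws a number $K_i$ from the distribution
$$\nu(0)=1-q,\qquad \nu(k)=q/J\quad(1\le k\le J).$$
She is then assigned $K_i$ nominees, drawn uniformly with replacement from $\mathcal N_i$. A unit is treated if she is nominated at least once.

Let $E_i$ be the event that no unit other than $i$ nominates a member of $\mathcal N_i\cup\{i\}$. For weights $w=(w_0,\dots,w_J)$, define
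$$\hat\mu_k=\frac1N\sum_{i=1}^N\frac{\mathbf 1\{E_i,\ K_i=k\}}{\Pr(E_i)\,\nu(k)}\,Y_i,\qquad \hat\tau_w=-\sum_{k=0}^Jw_k\hat\mu_k .$$
With $\operatorname{Bin}(c;k,\rho)$ denoting binomial probabilities, let
$$\Phi_\epsilon(w)=|1-w_0|+\sum_{k=1}^J\sigma^k|w_k|+\sum_{c=0}^J\Big|\sum_{k=0}^Jw_k\operatorname{Bin}(c;k,\rho)\Big|+\epsilon\sum_{k=0}^J|w_k| .$$

**Theorem 2 (Finite-Sample Error).** Suppose Assumptions 1, 2 and 4 hold. Let $\epsilon=(72J\Delta^6/N)^{1/2}$. Let $\Lambda=\exp\{J^2/(\sigma n_*)\}$ if $\sigma>0$, and $\Lambda=1$ otherwise. Under the nomination design, for every $w$,
$$\{\mathbb E(\hat\tau_w-\tau)^2\}^{1/2}\le L\Lambda\,\Phi_\epsilon(w).$$

Appendix A.2 contains the proof. The first two terms of $\Phi_\epsilon$ control the error from the observed channel, the third controls the bias from unobserved networks, and the fourth controls noise. Minimizing $\Phi_\epsilon$ is a linear program. By Markov's inequality, $\hat\tau_w\pm L\Lambda\Phi_\epsilon(w)/\sqrt\alpha$ is a confidence interval of level $1-\alpha$.

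### 4.2 The Threshold and the Minimax Rate

**Assumption 5 (Degrees).** As $N\to\infty$, $n_*/\log N\to\infty$ and $\Delta=N^{o(1)}$.

Fix $\beta,\rho,L$ and any sequence of observed networks satisfying Assumption 5 and the degree bound of Assumption 1. The minimax risk is
$$R_N=\inf_{\text{design},\ \hat\tau}\ \sup\ \{\mathbb E(\hat\tau-\tau)^2\}^{1/2},$$
where the supremum runs over populations satisfying Assumptions 1, 2 and 4. The infimum includes every distribution of the treatment vector and every estimator, with auxiliary randomization allowed.

The rate is governed by two discs in the complex plane:
$$D_{\rm obs}=\{z:|z|\le1-\beta\},\qquad D_{\rm hid}=\{z:|z-(1-\rho)|\le\rho\}.$$
They are disjoint exactly when $\beta>2\rho$. In that case, let $h(z)$ be the probability that planar Brownian motion started at $z$ reaches the unit circle before it hits either disc. When $\beta=1$, we omit the one-point disc $D_{\rm obs}$. Define
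$$\kappa(\beta,\rho)=\max_{1-\beta\,\le\, x\,\le\,1-2\rho}h(x)\ \in(0,1).$$

**Theorem 3 (Minimax Rate under Simple Contagion).** Suppose Assumption 5 holds.

(a) If $\beta>2\rho$, then
$$R_N=N^{-\kappa(\beta,\rho)/2+o(1)} .$$
The rate is attained by the nomination design with $J=\lceil n_*^{1/4}(\log N)^{3/4}\rceil$ and weights that minimize $\Phi_\epsilon$. Moreover,
$$\kappa(1,\rho)=\frac{1-2\rho}{1-\rho},\qquad \kappa(\beta,\rho)\ge1-\sqrt{8\rho/\beta}.$$

(b) If $\beta=2\rho$, then $R_N=N^{-o(1)}$.

(c) If $\beta<2\rho$, then $\liminf_N R_N>0$. This remains true within the live-tie model, with outcomes that are nondecreasing in every treatment.

Appendices A.3 and A.4 contain the proof. Three points deserve comment.

First, the discs have a direct interpretation. Consider the mean outcome as a function of the number $k$ of nominees. The observed network contributes a transient that decays like $(1-\beta)^k$. Unobserved networks contribute terms such as $(1-\rho+\rho\zeta)^k$ with $|\zeta|\le1$. In the generating function of the means, the two contributions have singularities in $D_{\rm obs}$ and $D_{\rm hid}$, respectively. When the discs are disjoint, a contour integral between them recovers $\tau$. When they overlap, one channel can imitate the other.

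Second, the lower bounds use only binary outcomes and one directed unobserved network, formed by keeping each observed tie independently with a known probability. The lower bounds in (a) and (b) also satisfy stratified interference. Neither that assumption nor knowledge of the overlap would improve the exponent.

Third, the exponent approaches $1/2$ as $\rho/\beta\to0$. A small overlap costs little, however strong the unobserved spillovers are.

### 4.3 Complex Contagion

Some behaviors require reinforcement from a fraction of one's contacts (Watts, 2002; Centola and Macy, 2007). We again let the relevant contacts be unknown.

**Assumption 6 (Complex Contagion).** For a known $p\in(0,1)$ and $\beta\in(0,1]$, each unit has an unknown set $\mathcal L_i\subseteq\mathcal N_i$ with $|\mathcal L_i|\ge\beta n_i$. If $\mathbf g$ treats at least $p|\mathcal L_i|$ members of $\mathcal L_i$, then $Y_i(\mathbf g,\mathbf u)=Y_i(\mathbf 1,\mathbf u)$. Otherwise $Y_i(\mathbf g,\mathbf u)=Y_i(\mathbf 0,\mathbf u)$.

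**Theorem 4 (Threshold under Complex Contagion).** Suppose Assumptions 1, 2, 5 and 6 hold.

(a) If $\beta>\rho$, then under the Bernoulli$(p)$ design there is an estimator of $\tau_c$ with root mean squared error $O(N^{-c})$, uniformly over populations. Here $c>0$ depends only on $\beta$ and $\rho$.

(b) If $\beta<\rho$, no design admits a uniformly consistent estimator of $\tau_c$.

Appendix A.5 gives the estimator and the proof. When $\beta<\rho$, the active ties could themselves form the unobserved network. Part (a) shows that, apart from the boundary case, this is the only obstruction. The reason is that unobserved networks with overlap $\rho$ cannot produce as abrupt a response as a threshold on a share $\beta>\rho$ of the ties.

## 5 Illustration

Consider a hypothetical Bernoulli experiment in which each household lists five friends, as most do in Cai et al. (2015). Suppose one treated friend is enough to convey the information, so $r_i=1$. Unknown to the researcher, two of the five are relatives. Having at least one of those two treated raises the outcome by a further $\lambda$ through the kinship network.

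With $k=0,1,2,3$ treated friends, kinship contributes $0$, $0.4\lambda$, $0.7\lambda$ and $0.9\lambda$ to the mean outcome. Writing $\bar Y_k$ for the weighted mean at $k$ treated friends, Theorem 1 gives the following.

| Order | Estimator | Bias |
|---|---|---|
| 1 (standard) | $\bar Y_1-\bar Y_0$ | $0.4\lambda$ |
| 2 | $2\bar Y_1-\bar Y_2-\bar Y_0$ | $0.1\lambda$ |
| 3 | $3\bar Y_1-3\bar Y_2+\bar Y_3-\bar Y_0$ | $0$ |

The last row uses neither $\lambda$ nor the identity of the relatives. With large neighborhoods, Theorem 3 describes the best balance between such corrections and their variance. For $\beta=1$ and $\rho=0.1$, $0.25$ and $0.4$, the minimax rates are $N^{-4/9}$, $N^{-1/3}$ and $N^{-1/6}$, up to factors $N^{o(1)}$.

## 6 Concluding Remarks

When the observed network acts through contagion, bias from unobserved networks can be removed without measuring them. For bounded outcomes and the degree range of Assumption 5, the boundary is $\beta=2\rho$ under simple contagion and $\beta=\rho$ under complex contagion.

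Several limits remain. First, the positive results rely on saturation. They do not cover an effect that is linear in the treated proportion of a large neighborhood, where sensitivity analysis is still needed. Second, the powers of $\Delta$ in Theorem 2 are crude and matter in practice. Third, we have not settled consistency at $\beta=2\rho$, nor the boundary case and the optimal exponent in Theorem 4. Finally, some lower bounds use directed unobserved ties, and symmetry might supply more information.

## Supplementary Appendix

## A Proofs

We use four standard facts.

- **Variance bound.** If each of $X_1,\dots,X_N$ is correlated with at most $D$ of them, itself included, then their mean has variance at most $D\max_i\mathbb E|X_i|^2/N$. Under a Bernoulli design, functions of $(T_i,\mathbf G_i,\mathbf U_i)$ have $D\le(2\Delta+1)^2$.
- **Bernstein's inequality** (Rahman and Schmeisser, 2002). If a polynomial of degree at most $J$ is bounded in modulus by $M$ on a closed disc of radius $r$, its derivative is bounded there by $JM/r$.
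- **Two-constants theorem** (Ransford, 1995). Let $F$ be analytic near the closure of a bounded domain. Suppose $|F|\le M_1$ on one part of the boundary and $|F|\le M_0$ on the rest. Then $|F(z)|\le M_1^{\omega(z)}M_0^{1-\omega(z)}$, where $\omega(z)$ is the probability that Brownian motion from $z$ exits through the first part.
- **Maximum principle** (Ransford, 1995). Let a subharmonic function on a bounded domain be bounded above. If its upper limit is at most $0$ at all but finitely many boundary points, then it is at most $0$ throughout.

In the lower bounds, the $\xi_i$ are independent uniform variables on $[0,1]$, and outcomes do not depend on a unit's own treatment.

### A.1 Proof of Theorem 1

**(a)** Fix $i$ and drop the subscript. Let $\phi(k)=\mathbb E[Y(\mathbf 1,\mathbf U)\mid T=0,|\mathbf G|=k]$. By Assumption 3, the $l$-th weighted outcome has mean $\phi(r-1+l)$ for $l\ge1$. For $l=0$, its mean is $\phi(r-1)$ minus this unit's term in $\tau_r$. The unit's bias is therefore $(-1)^{j+1}\nabla^j\phi(r-1)$.

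Under the Bernoulli design, $\phi(k)$ is the mean of $f(|S\cap\mathcal H|)$ over uniform $k$-subsets $S$ of $\mathcal N$. Draw a uniform $j$-subset $I$ of $\mathcal N$, and then a uniform $(r-1)$-subset $S$ of $\mathcal N\setminus I$. Then
$$\nabla^j\phi(r-1)=\mathbb E\sum_{I'\subseteq I}(-1)^{j-|I'|}f\big(|(S\cup I')\cap\mathcal H|\big).$$
If $I$ contains a unit outside $\mathcal H$, the terms cancel in pairs. Otherwise the sum equals $\nabla^jf(|S\cap\mathcal H|)$. The second case has probability $\binom mj/\binom nj$, which proves (a).

**(b)** Here $j_i>m_i$ for every $i$, so the sum in (a) is empty. For fixed $\Delta$ the summands of $\hat\tau_r$ are bounded, and the variance bound applies.

**(c)** Let the $\mathcal H_i$ be independent uniform subsets of $\mathcal N_i$ of size $n_i-r_i+1$. Put $\phi_i(k)=\binom{r_i-1}{k}/\binom{n_i}{k}$. Compare two random populations:
$$Y_i(\mathbf g,\mathbf u)=\mathbf 1\{\mathbf u=\mathbf 0\}\qquad\text{and}\qquad Y_i(\mathbf g,\mathbf u)=\mathbf 1\{\xi_i\le\phi_i(|\mathbf g|)\}.$$
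Both satisfy Assumption 3 almost surely. Given any assignment, both yield independent Bernoulli$(\phi_i(|\mathbf G_i|))$ outcomes, so the data have the same law. In the first, $\tau_r=0$. In the second, $\tau_r\le-2^{-\Delta-1}$ with probability tending to one, because $\phi_i(r_i-1)\ge2^{-\Delta}$. ∎

### A.2 Proof of Theorem 2

**Expectation.** The event $E_i$ is independent of $i$'s own nominations, and
$$\{T_i=0,\mathbf G_i=\mathbf 0\}=E_i\cap\{K_i=0\}.$$
Given $E_i$, unit $i$ is untreated, and $\mathbf G_i$ indicates her own nominees. The treatments outside $\mathcal N_i$ are independent of her nominations. Hence $\mathbb E\hat\mu_k=b_k-a_k$, where
$$b_k=\frac1N\sum_i\mathbb E[Y_i(\mathbf 1,\mathbf U_i)\mid E_i,K_i=k],$$
$$a_k=\frac1N\sum_i\mathbb E[Y_i(\mathbf 1,\mathbf U_i)-Y_i(\mathbf G_i,\mathbf U_i)\mid E_i,K_i=k].$$
In particular, $a_0=\tau$.

Each of $i$'s nominations can be generated as follows. Mark it with probability $\rho$. If it is marked, draw it uniformly from $\mathcal N_i\cap\mathcal H_i$ with probability $m_i/(\rho n_i)$. In all other cases, draw it uniformly from $\mathcal N_i\setminus\mathcal H_i$. Given $E_i$ and the number $c$ of marks, the law of $\mathbf U_i$ does not depend on $k$. Thus
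$$b_k=\sum_cf(c)\operatorname{Bin}(c;k,\rho)\tag{A1}$$
for some function $f$ with values in $[0,1]$.

Among $k$ draws, the probability that exactly $l$ repeat an earlier draw is at most $\binom kl(k/n_*)^l$. Given $l$, the set of nominees is uniform of size $k-l$. For $\sigma>0$ and $k\le J$, Assumption 4 gives
$$|a_k|\le\sum_{l=0}^k\binom kl(k/n_*)^l\,L\sigma^{k-l}=L(\sigma+k/n_*)^k\le L\Lambda\sigma^k .$$
For $\sigma=0$, we have $a_k=0$ for $k\ge1$, since at least one neighbor is treated. Finally,
$$\mathbb E\hat\tau_w-\tau=(w_0-1)a_0+\sum_{k\ge1}w_ka_k-\sum_cf(c)\sum_kw_k\operatorname{Bin}(c;k,\rho).$$
So the absolute bias is at most $L\Lambda$ times the sum of the first three terms of $\Phi_\epsilon(w)$.

**Variance.** At most $\Delta(\Delta+1)$ units can nominate a member of $\mathcal N_i\cup\{i\}$, so $\Pr(E_i)\ge1/2$. Also $\nu(k)\ge q/J$ for every $k$. The $i$-th summand of $\hat\tau_w$ therefore has second moment at most
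$$2(J/q)\|w\|_1^2\le8J\Delta^2\|w\|_1^2 .$$

This summand depends only on the nominations of units $l$ for which $\mathcal N_l$ meets $\{i\}\cup\mathcal N_i\cup\mathcal H_i$. There are at most $3\Delta^2$ such units, and each unit plays this role for at most $3\Delta^2$ indices $i$. The variance bound with $D=9\Delta^4$ gives $\operatorname{Var}(\hat\tau_w)\le\epsilon^2\|w\|_1^2$. Adding the absolute bias and the standard deviation proves the theorem. ∎

### A.3 Lemma: Value of the Linear Program

Let $\delta_J(\epsilon)=\min_w\Phi_\epsilon(w)$. Define $b_k$ from $f$ by (A1). Then $\Phi_\epsilon(w)$ is the maximum of
$$a_0-\sum_{k=0}^Jw_k(a_k-b_k-e_k)$$
over real $|a_k|\le\sigma^k$, $|f(c)|\le1$ and $|e_k|\le\epsilon$. Linear programming duality gives
$$\delta_J(\epsilon)=\max\big\{a_0:\ |a_k|\le\sigma^k,\ |f(k)|\le1,\ |a_k-b_k|\le\epsilon\ \text{ for }0\le k\le J\big\}.\tag{A2}$$

**Lemma 1.** Let $\beta>2\rho$ and $\kappa=\kappa(\beta,\rho)$. If $\epsilon\to0$, $J/\log(1/\epsilon)\to\infty$ and $\log J=o(\log(1/\epsilon))$, then $\delta_J(\epsilon)=\epsilon^{\kappa+o(1)}$.

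**Proof.** Below, $C$ denotes constants that depend only on $\beta$ and $\rho$. "The discs" means $D_{\rm obs}\cup D_{\rm hid}$, or $D_{\rm hid}$ alone if $\sigma=0$.

*Lower bound.* Let $w$ be optimal, write $\delta=\delta_J(\epsilon)$, and put $W(z)=\sum_kw_kz^k$. We may assume $\delta\le1/4$. Note that
$$W(1-\rho+\rho\zeta)=\sum_c\zeta^c\sum_kw_k\operatorname{Bin}(c;k,\rho).$$
The terms of $\Phi_\epsilon$ therefore give three bounds:

- $|W-1|\le\delta$ on $D_{\rm obs}$;
- $|W|\le\delta$ on $D_{\rm hid}$;
- $|W|\le\delta/\epsilon$ on the closed unit disc.

By Bernstein's inequality, $|W'|\le CJ\delta$ on the discs and $|W'|\le CJ\delta/\epsilon$ on the unit circle. For $x\in[\sigma,1-2\rho]$, the two-constants theorem yields
$$|W'(x)|\le CJ\delta\,\epsilon^{-h(x)}\le CJ\delta\,\epsilon^{-\kappa}.$$
Integrating over this segment,
$$\tfrac12\le|W(\sigma)-W(1-2\rho)|\le CJ\delta\,\epsilon^{-\kappa}.$$
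Hence $\delta\ge\epsilon^{\kappa+o(1)}$.

*Upper bound.* Take $(a,f)$ feasible in (A2), and extend both by zero beyond index $J$. Then (A1) defines $b_k$ for all $k$, with $|b_k|\le1$. For $|z|>1$, summing the negative binomial series gives
$$M(z):=\sum_{k\ge0}(a_k-b_k)z^{-k}=\sum_{k=0}^Ja_kz^{-k}-\sum_{c=0}^Jf(c)\frac{z\rho^c}{(z-1+\rho)^{c+1}} .\tag{A3}$$
The right side extends $M$ to a rational function. Its only possible poles are $1-\rho$ and, if $\sigma>0$, the origin. It satisfies $|M|\le CJ$ on the boundaries of the discs.

Fix $t\in(0,1)$. On the circle $|z|=1+t$, the left side of (A3) gives, for all small $\epsilon$,
$$|M(z)|\le\frac{1+t}{t}\big\{\epsilon+(1+t)^{-J}\big\}\le\frac{4\epsilon}{t}\le1 .$$
Let $h_t(z)$ be the probability that Brownian motion from $z$ reaches this circle before the discs. The two-constants theorem gives
$$|M(z)|\le CJ\,(4\epsilon/t)^{h_t(z)}\tag{A4}$$
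for $|z|<1+t$ outside the discs.

Let $x^*$ attain the maximum that defines $\kappa$. If $\sigma>0$, then $\sigma<x^*<1-2\rho$. The second sum in (A3) is analytic on $|z|\le x^*$ and vanishes at the origin. So the mean of $M$ over the circle $|z|=x^*$ equals $a_0$. If $\sigma=0$, then $x^*=0$ by (A5) below, and $M(0)=a_0$.

We claim that $h_t(z)\ge h_t(x^*)$ whenever $|z|=x^*$. For $z\ne x^*$, let $\mathcal R$ be the reflection that exchanges $z$ and $x^*$. Its axis passes through the origin. Let $H$ be the open half-plane on the side of $x^*$, which also contains $1-\rho$. For $y\in H$,
$$|\mathcal Ry|=|y|,\qquad|y-(1-\rho)|\le|\mathcal Ry-(1-\rho)| .$$
Thus, if $y\in H$ lies outside the discs, so does $\mathcal Ry$. It follows that $h_t(\mathcal Ry)-h_t(y)$ is harmonic on the part of $H\cap\{|y|<1+t\}$ outside the discs. It vanishes on the axis and on the outer circle, and it is nonnegative on the boundaries of the discs. The maximum principle proves the claim.

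Averaging (A4) over $|z|=x^*$ now gives
$$\delta_J(\epsilon)\le CJ(4\epsilon/t)^{h_t(x^*)}=\epsilon^{h_t(x^*)+o(1)} .$$

It remains to let $t\downarrow0$. A Brownian path that reaches the unit circle before the discs is then at a positive distance from them. Almost surely, it leaves the closed unit disc at times arbitrarily soon afterward. It therefore reaches radius $1+t$ before the discs for some $t>0$. By monotone convergence, $h_t(x^*)\uparrow h(x^*)=\kappa$. ∎

### A.4 Proof of Theorem 3

**Properties of $\kappa$.** The map $z\mapsto(1+z)/(1-z)$ sends the unit disc to the right half-plane. It sends $D_{\rm hid}\setminus\{1\}$ to the half-plane of real part at least $(1-\rho)/\rho$. From a point $z$ outside $D_{\rm hid}$, the probability of hitting $D_{\rm hid}$ before the unit circle is therefore
$$\frac{\rho}{1-\rho}\operatorname{Re}\frac{1+z}{1-z}.\tag{A5}$$
For $\beta=1$, the function $h$ is one minus (A5). It decreases on $[0,1-2\rho]$, so $\kappa(1,\rho)=h(0)=(1-2\rho)/(1-\rho)$. This exceeds $1-\sqrt{8\rho}$.

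For $\beta<1$, take $x=1-t$ with $t=\sqrt{2\rho\beta}\in[2\rho,\beta]$. Then (A5) is at most $2\rho/t$. The probability of hitting $D_{\rm obs}$ before the unit circle is $\log(1-t)/\log(1-\beta)$, which is at most $t/\beta$ by convexity. A union bound gives $\kappa\ge1-\sqrt{8\rho/\beta}$.

We also need continuity in $\rho$. Set $\kappa(2\rho,\rho)=0$, and let $\beta\ge2\rho>2\rho'$. By (A5), a path started in the hidden disc for $\rho$ reaches the unit circle before the hidden disc for $\rho'$ with probability at most
$$\eta=1-\frac{\rho'(1-\rho)}{\rho(1-\rho')}.$$
The strong Markov property gives $\kappa(\beta,\rho')\le\kappa(\beta,\rho)+\eta$. Moreover, $\eta\to0$ as $\rho'\uparrow\rho$.

**Upper bounds in (a) and (b).** For the stated $J$, Assumption 5 gives $J/\log N\to\infty$, $J=N^{o(1)}$ and $J^2/n_*=o(\log N)$. Hence $\Lambda=N^{o(1)}$ and $\epsilon=N^{-1/2+o(1)}$. Theorem 2 and Lemma 1 give the upper bound in (a). In (b), use $R_N\le1$.

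**Lower bounds in (a) and (b).** Fix $\rho'\in(0,\rho)$. Let $(a,f)$ solve (A2) with overlap $\rho'$, $J=\Delta$ and $\epsilon=N^{-1/2}$. By Lemma 1,
$$a_0=N^{-\kappa(\beta,\rho')/2+o(1)} .$$
Put $\tilde a_k=a_k\mathbf 1\{k<n_*\}$. Since $\sigma^{n_*}\le N^{-1/2}$ for large $N$, we have $|b_k-\tilde a_k|\le2N^{-1/2}$ for all $k\le\Delta$.

Let $\lambda=1/(32\Delta)$. For $\theta\in\{-1,1\}$, draw a population independently across units, as follows. Include each member of $\mathcal N_i$ in $\mathcal H_i$ independently with probability $\rho'$. Then toss a fair coin to choose between
$$Y_i(\mathbf g,\mathbf u)=\mathbf 1\{\xi_i\le\tfrac12-\theta\lambda\tilde a_{|\mathbf g|}\}\qquad\text{and}\qquad Y_i(\mathbf g,\mathbf u)=\mathbf 1\{\xi_i\le\tfrac12+\theta\lambda f(|\mathbf u|)\}.$$

Assumption 1 holds by construction. Assumption 2 fails with probability at most $N\exp\{-2(\rho-\rho')^2n_*\}\to0$. For Assumption 4, note that $s_i(k)=0$ for $k\ge n_*$ and $\mathbb Es_i(k)\le\lambda\sigma^k/2$ for $k<n_*$. By Markov's inequality and a union bound, it fails with probability at most $\Delta\lambda/2=1/64$.

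Under any design, $\tau$ is a mean of $N$ independent variables with expectation $\theta\lambda a_0/2$ and second moment $\lambda a_0/2$. Since $N\lambda a_0\to\infty$, we have $\theta\tau\ge\lambda a_0/4$ with probability tending to one. So for large $N$, with probability at least $7/8$, the population satisfies the assumptions and $\theta\tau\ge\lambda a_0/4$.

Now condition on the assignment and any auxiliary randomization. The count $|\mathbf U_i|$ is binomial with parameters $|\mathbf G_i|$ and $\rho'$. The outcomes are therefore independent Bernoulli$(\tfrac12+\theta x_i)$, where
$$x_i=\tfrac\lambda2\big(b_{|\mathbf G_i|}-\tilde a_{|\mathbf G_i|}\big),\qquad|x_i|\le\lambda N^{-1/2}.$$
The Kullback–Leibler divergence between the two laws of the data is at most $32\sum_ix_i^2\le32\lambda^2\le1/32$. By Pinsker's inequality, their total variation distance is at most $1/4$.

For any estimator, there is thus a $\theta$ for which $\Pr(\theta\hat\tau\le0)\ge3/8$. For that $\theta$, with probability at least $1/4$, the population satisfies the assumptions and $|\hat\tau-\tau|\ge\lambda a_0/4$. Hence
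$$R_N\ge\lambda a_0/8=N^{-\kappa(\beta,\rho')/2+o(1)} .$$
Letting $\rho'\uparrow\rho$ completes (a) and (b).

**(c)** Choose $\rho'<\rho$ and $\beta'\in(\beta,1]$ with $\beta'<2\rho'$. If $\beta=1$, take $\beta'=1$ instead. Define
$$\zeta=1-\beta'/\rho'\in(-1,1),\qquad V(c)=\sum_{l<c}|\zeta^{l+1}-\zeta^l|,\qquad\lambda=\frac1{2+V(\infty)} .$$
Draw $\mathcal H_i$ as above. Independently, declare each observed tie live with probability $\beta'$.

In the first population, with probability $\lambda$, unit $i$'s outcome indicates whether $\mathbf g$ treats a live neighbor. Otherwise it is
$$\mathbf 1\{\xi_i\le\lambda V(|\mathbf u|)/(1-\lambda)\}.$$
In the second population, every outcome is
$$\mathbf 1\{\xi_i\le\lambda(1-\zeta^{|\mathbf u|}+V(|\mathbf u|))\}.$$
All these functions are nondecreasing. By Hoeffding's inequality and Assumption 5, both populations satisfy Assumption 2 and the live-tie model with share $\beta$, with probability tending to one.

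Fix an assignment with $|\mathbf G_i|=k$. Then $\mathbb E\zeta^{|\mathbf U_i|}=(1-\rho'+\rho'\zeta)^k=(1-\beta')^k$. In both populations, the outcomes are therefore independent Bernoulli variables with means
$$\lambda\{1-(1-\beta')^k+\mathbb EV(|\mathbf U_i|)\}.$$
The data have the same law under every design. Yet $\tau\to\lambda$ in probability in the first population, while $\tau=0$ in the second. ∎

### A.5 Proof of Theorem 4

**Lemma 2.** Let $0<\rho_0<\beta_0\le1$. There is $c>0$ with the following property for every $X>0$. If a polynomial $Q$ satisfies
$$|Q(z)|\le e^{\rho_0(\operatorname{Im}z)^2/2}\ \text{ for }|z|\le X,\qquad|Q(x)|\le e^{-\beta_0x^2/2}\ \text{ for }0\le x\le X,$$
then $|Q(0)|\le e^{-cX^2}$.

**Proof.** Assume $Q\not\equiv0$. Let $u(z)=X^{-2}\log|Q(Xz)|$ and $\gamma=(\beta_0-\rho_0)/4$. On the upper half of the unit disc, consider the subharmonic function
$$v(y)=u(\sqrt y)+\tfrac14(\beta_0+\rho_0)\operatorname{Re}y .$$
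The hypotheses give $v(y)\le-\gamma|y|$ on the diameter and $v\le1$ on the arc. Define the bounded harmonic functions
$$\psi(y)=\frac2\pi\operatorname{Im}(y\log y)-\operatorname{Re}y,\qquad\omega(y)=\frac2\pi\arg\frac{1+y}{1-y}.$$
On the diameter, $\psi=-|y|$ and $\omega=0$. On the arc, $\psi\ge-1$ and $\omega=1$. The maximum principle gives $v\le\gamma\psi+2\omega$.

For $r\le1/2$ and $0\le\vartheta\le\pi$, it follows that
$$u(\sqrt r\,e^{i\vartheta/2})\le\frac{2\gamma}{\pi}\,r\log r\,\sin\vartheta+Cr,$$
with an absolute constant $C\ge1$. On the other three quarters of the circle $|z|=\sqrt r$, we have $u\le r/2$. Since $u(0)$ is at most the mean of $u$ over this circle,
$$u(0)\le\frac{\gamma}{\pi^2}\,r\log r+Cr .$$
The right side is negative for a small enough $r$ that depends only on $\gamma$. ∎

**Proof of (a).** Fix $\rho<\rho_0<\beta_0<\beta$, and let $X^2=(\log N)/10$. For complex $z$, define
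$$p_i(z)=p+z\sqrt{\frac{p(1-p)}{n_i}},\qquad\ell_i(z)=\Big(\frac{p_i(z)}{p}\Big)^{|\mathbf G_i|}\Big(\frac{1-p_i(z)}{1-p}\Big)^{n_i-|\mathbf G_i|},$$
$$\hat\mu(z)=\frac1N\sum_i\frac{\mathbf 1\{T_i=0\}}{1-p}\,\ell_i(z)Y_i,\qquad P(z)=\frac1N\sum_i\mathbb E[\ell_i(z)Y_i(\mathbf 1,\mathbf U_i)].$$
Then $P$ is a real polynomial, and $P(0)$ is the first of the two averages in $\tau_c$. By Assumption 5, $p_i(z)\to p$ uniformly over $i$ and $|z|\le X$. We establish three bounds for large $N$.

*Growth of $P$.* The weight $\ell_i$ is a product of independent factors, one for each observed neighbor. The factors for neighbors outside $\mathcal H_i$ integrate to one. Writing $p_i(z)=a+ib$, each remaining factor has mean modulus
$$|p_i(z)|+|1-p_i(z)|\le1+\frac{b^2}{2a(1-a)} .$$
There are at most $\rho n_i$ of these factors, so
$$|P(z)|\le e^{\rho_0(\operatorname{Im}z)^2/2}\qquad(|z|\le X).\tag{A6}$$

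*Bias.* For real $x\in[0,X]$, the weight $\ell_i(x)$ changes the treatment probability within $\mathcal N_i$ to $p_i(x)$. By Chernoff's bound, fewer than $p|\mathcal L_i|$ members of $\mathcal L_i$ are then treated with probability at most
$$\exp\{-\beta n_i\operatorname{KL}(p\,\|\,p_i(x))\}=\exp\{-(1+o(1))\beta x^2/2\},$$
uniformly in $i$ and $x$. Assumption 6 gives $|\mathbb E\hat\mu(x)-P(x)|\le e^{-\beta_0x^2/2}$.

*Noise.* For all complex $z$, $\mathbb E|\ell_i(z)|^2=(1+|z|^2/n_i)^{n_i}\le e^{|z|^2}$. The variance bound and Cauchy's formula on the circle $|z|=2X$ give
$$\mathbb E\sup_{|z|\le X}|\hat\mu(z)-\mathbb E\hat\mu(z)|^2\le N^{-1+o(1)}e^{4X^2}=N^{-3/5+o(1)} .$$
So the supremum is at most $e^{-X^2/2}$, except with probability $N^{-1/2+o(1)}$. Outside this exceptional event,
$$|P(x)-\hat\mu(x)|\le2e^{-\beta_0x^2/2}\qquad(0\le x\le X).\tag{A7}$$

*The estimator.* Consider all real polynomials that satisfy (A6) and (A7) in place of $P$. Estimate $P(0)$ by the midpoint of the range of their values at the origin, or by zero if there are none. The estimate lies in $[-1,1]$.

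Outside the exceptional event, $P$ itself is one of these polynomials. For any other such polynomial $\tilde P$, Lemma 2 applies to $(\tilde P-P)/4$. The error is therefore at most $4e^{-cX^2}=4N^{-c/10}$. The exceptional event adds at most $N^{-1/4+o(1)}$ to the root mean squared error.

The second average in $\tau_c$ is estimated in the same way, using $Y_i(\mathbf 0,\cdot)$ and $\hat\mu(-z)$. Taking the difference proves (a).

**Proof of (b).** For large $N$, choose $\mathcal L_i=\mathcal H_i\subseteq\mathcal N_i$ of size between $\beta n_i$ and $\rho n_i$. In one population, let the outcome indicate whether $\mathbf g$ treats at least a fraction $p$ of this set. In another, let it indicate whether $\mathbf u$ does. Both populations satisfy the assumptions, and their observed outcomes agree under every assignment. In the first, $\tau_c=1$, and in the second, $\tau_c=0$. ∎
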